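\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Be}{\operatorname{Beta}}

\begin{document}

\title{Pyramid Codes Minimize the Weighted Retrieval Time of Two DNA Files among Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two files share a DNA pool, redundancy that speeds up the retrieval of one may slow down the other. We study this tradeoff for linear codes under uniform noiseless sampling. For every length $n$ and all file dimensions $s_1,s_2$, we find the exact minimum of every positively weighted sum of the expected retrieval times $E_1,E_2$. The lower bound holds over every finite field. Over all sufficiently large fields it is attained by a pyramid code, which has some MDS parities for each file and generic parities shared by both. We apply this to the question of whether encoding each file by its own MDS code is Pareto-optimal among linear codes over all finite fields. For equal files with equal redundancy, the answer is given by an explicit binomial inequality. It changes from yes to no at total redundancy $(1+o(1))(\pi k^2/2)^{1/3}$, where $k=s_1+s_2$. We also determine the achievable region for unrestricted length and field size. It yields $(E_1-s_1)(E_2-s_2)\geq s_1s_2-k/2$ for every linear code. This is the conjectured hyperbolic bound with a correction term, and over large fields the term cannot be reduced below $k/8$.
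\end{abstract}

\section{Introduction}

A DNA archive keeps its encoded strands in an unordered pool, and a sequencer returns random samples from that pool~\cite{church,organick}. The number of samples needed for decoding governs both the cost and the delay of reading. Bar-Lev et al.~\cite{cover} formulated this as a coded coupon collector problem, in which the columns of a generator matrix are drawn uniformly with replacement until they span the requested information. If all the information is requested, MDS codes are optimal~\cite{cover}. Requests for one symbol are less well understood~\cite{comb,first}. For two information symbols and unrestricted length, Boruchovsky et al.~\cite{first} found the best possible worst-case expectation.

Requests for files lie between these two cases. Abraham et al.~\cite{abraham} compared local, global, and partial MDS schemes for files of equal size, and Gruica et al.~\cite{generalized} treated all requests of a given cardinality. Bar-Lev~\cite{barlev} fixed two files, of dimensions $s_1$ and $s_2$, and asked which pairs $(E_1,E_2)$ of expected retrieval times are achievable. The benchmark there is the \emph{file-dedicated MDS code}, which encodes the files separately. Such codes approach the curve $s_1/E_1+s_2/E_2=1$ as the length grows, and it was conjectured in~\cite{barlev} that
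\begin{equation}\label{eq:hyp}
\frac{s_1}{E_1}+\frac{s_2}{E_2}\leq1
\end{equation}
for all linear codes with $\max\{s_1,s_2\}\geq2$.

The closest work to ours is that of Vlachos and Bar-Lev~\cite{vb}. By projecting the sampled span onto each file, they proved~\eqref{eq:hyp} for systematic codes with no zero columns and at most $(k-2)/2$ \emph{mixed} columns, that is, columns involving both files. Here $k=s_1+s_2$. They asked for stronger bounds when there are more mixed columns, for an extension to nonsystematic codes, and whether file-dedicated MDS codes are Pareto-optimal at finite length.

In this work, we obtain a bound for all linear codes that is attained at every length over large fields. It has three parts.
\begin{itemize}
\item Every positively weighted sum of $E_1$ and $E_2$ is minimized by a pyramid code with explicit parameters (Theorem~\ref{thm:main}). This determines the lower convex hull of the achievable pairs for all $n,s_1,s_2$.
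\item We characterize the file-dedicated MDS codes that minimize such a sum (Theorem~\ref{thm:supported}). For equal files with equal redundancy, we decide Pareto optimality exactly (Theorem~\ref{thm:balanced}). It holds up to total redundancy $(1+o(1))(\pi k^2/2)^{1/3}$. Past that point, two mixed columns over a large field improve both files at once.
\item We determine the region for unrestricted length and field size (Theorem~\ref{thm:region}). Inequality~\eqref{eq:hyp} fails over large fields, but it holds for every linear code once $k/(2E_1E_2)$ is added to its right side.
\end{itemize}

The codes themselves are known. They are instances of the generalized pyramid codes of Huang, Chen, and Li~\cite{pyramid}, and for $k=2$ they appear in~\cite{cover,first}. Our contribution is the converse. Starting from the rank--nullity identity used in~\cite{vb}, we bound the weighted retrieval time by two terms, each depending on only one projection of the code. We then optimize each term over all projections and show that the two optimizers fit together in a single code.

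Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:separate} separates the two projections, and Section~\ref{sec:opt} solves the resulting optimization. Sections~\ref{sec:pareto} and~\ref{sec:region} treat file-dedicated codes and the hyperbolic bound, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and Problem Formulation}\label{sec:prelim}

\subsection{Notation}

Let $s_1,s_2\geq1$, $k=s_1+s_2\leq n$, and $r:=n-k$. We write $[n]=\{1,\ldots,n\}$, $H_j=\sum_{i=1}^j1/i$, and $z^+=\max\{z,0\}$. The files are the coordinate subspaces $F_1,F_2\subseteq\F_q^k$ on the first $s_1$ and the last $s_2$ coordinates, and $\pi_i$ is the coordinate projection onto $F_i$.

A \emph{code} is a rank-$k$ matrix $G\in\F_q^{k\times n}$ with columns $g_1,\ldots,g_n$. It need not be systematic and may have zero or repeated columns. A column outside $F_1\cup F_2$ is \emph{mixed}. For $S\subseteq[n]$, put
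\[
V(S):=\langle g_j:j\in S\rangle,\qquad \rho_i(S):=\dim\pi_i(V(S)).
\]
We say that $S$ \emph{recovers} $F_i$ if $F_i\subseteq V(S)$.

Indices are drawn independently and uniformly from $[n]$, and $S_t$ is the set of indices seen in the first $t$ draws. The expectation of the first $t$ for which $S_t$ recovers $F_i$ is $E_i(G)$.

\begin{definition}
For a family $\mathcal S$ of proper subsets of $[n]$, let $T(\mathcal S)$ be the expected number of times $t\geq0$ with $S_t\in\mathcal S$. We specify a family by the conditions on its members.
\end{definition}

A set of size $j$ is visited with probability $1/\binom nj$, and a visit lasts $n/(n-j)$ draws on average. This gives the counting formula of~\cite{comb,generalized}, which we also use as a beta integral:
\begin{equation}\label{eq:T}
\begin{aligned}
T(\mathcal S)&=\sum_{S\in\mathcal S}\binom{n-1}{|S|}^{-1}\\
&=n\sum_{S\in\mathcal S}\int_0^1u^{|S|}(1-u)^{n-1-|S|}\,du.
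\end{aligned}
\end{equation}
In this notation, $E_i(G)=T(S\text{ does not recover }F_i)$. We set
\[
K:=T(|S|<k)=n(H_n-H_r).
\]

\subsection{The Finite-Length Tradeoff}

Codes are compared with all codes that have the same $n,s_1,s_2$, over all finite fields.

\begin{definition}
A code is \emph{Pareto-optimal} if no code has one expected retrieval time smaller and the other no larger. It is \emph{supported} if it minimizes $\alpha_1E_1+\alpha_2E_2$ for some $\alpha_1,\alpha_2>0$.
\end{definition}

Every supported code is Pareto-optimal. For $r_1+r_2=r$, a \emph{file-dedicated MDS code of type $(r_1,r_2)$} is the direct sum of systematic $[s_1+r_1,s_1]$ and $[s_2+r_2,s_2]$ MDS codes.

\begin{problem}[\cite{vb}]\label{prob}
Are file-dedicated MDS codes Pareto-optimal?
\end{problem}

\section{Separating the Two Projections}\label{sec:separate}

We measure each retrieval time against $K$, the expected time to see $k$ distinct columns. Recovering $F_1$ earlier requires many dependencies in the projection onto $F_2$, and these dependencies also delay $F_2$.

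\subsection{Savings and Delays}

\begin{definition}
For $i\in\{1,2\}$, let
\begin{align*}
A_i(G)&:=T\bigl(|S|<k,\ |S|-\rho_{3-i}(S)\geq s_i\bigr),\\
B_i(G)&:=T\bigl(|S|\geq k,\ \rho_{3-i}(S)<s_{3-i}\bigr).
\end{align*}
\end{definition}

Both quantities depend only on the projections of the columns onto $F_{3-i}$.

\begin{lemma}\label{lem:split}
For every code $G$ and $i\in\{1,2\}$,
\begin{equation}\label{eq:split}
E_i(G)\geq K-A_i(G)+B_{3-i}(G).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take $i=1$. If $S$ recovers $F_1$, then $\rho_1(S)=s_1$. Moreover, the kernel of $\pi_2$ on $V(S)$ is $F_1$, so
\[
|S|\geq\dim V(S)=s_1+\rho_2(S).
\]
Hence $F_1$ is not recovered by any set of size less than $k$ that is not counted in $A_1$, nor by any set counted in $B_2$. These two families are disjoint, and they contribute $K-A_1$ and $B_2$.
\end{IEEEproof}

\subsection{Pyramid Codes}

We next describe codes for which~\eqref{eq:split} is an equality.

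\begin{definition}
Let $x_1,x_2\geq0$ be integers with $x_1+x_2\leq r$. A \emph{pyramid code of type $(x_1,x_2)$} is a systematic code with disjoint sets $Z_1,Z_2\subseteq[n]$ such that
\begin{enumerate}
\item $|Z_i|=s_i+x_i$, and $g_j\in F_i$ for $j\in Z_i$;
\item the columns indexed by $S$ are independent whenever $|S|\leq k$, $|S\cap Z_1|\leq s_1$, and $|S\cap Z_2|\leq s_2$.
\end{enumerate}
\end{definition}

The remaining $r-x_1-x_2$ columns are necessarily mixed. Type $(0,0)$ is a systematic MDS code, and the types with $x_1+x_2=r$ are the file-dedicated MDS codes.

\begin{lemma}\label{lem:exist}
If $q\geq\binom{n-1}{k-1}$, pyramid codes of every type exist over $\F_q$.
\end{lemma}

\begin{IEEEproof}
Start from $I_k$. For each $i$, append $x_i$ vectors of $F_i$, each outside all hyperplanes of $F_i$ spanned by earlier columns in $F_i$. Then append the remaining columns, each outside all hyperplanes of $\F_q^k$ spanned by earlier columns. Each step preserves property~2 and must avoid at most $\binom{n-1}{k-1}\leq q$ hyperplanes. A nonzero vector space over $\F_q$ is not a union of $q$ hyperplanes, so each step is possible.
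\end{IEEEproof}

For $0\leq x\leq r$ and any $Z\subseteq[n]$ of size $s_i+x$, define
\begin{equation}\label{eq:ABx}
\begin{aligned}
A_i(x)&:=T\bigl(|S|<k,\ |S\cap Z|\geq s_i\bigr),\\
B_i(x)&:=T\bigl(|S|\geq k,\ |S\setminus Z|<s_{3-i}\bigr).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:pyr}
A pyramid code $G$ of type $(x_1,x_2)$ has $A_i(G)=A_i(x_i)$ and $B_i(G)=B_i(x_i)$. Its expected retrieval times are
\begin{equation}\label{eq:pyr}
E_i(x_1,x_2):=K-A_i(x_i)+B_{3-i}(x_{3-i}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $z_i=|S\cap Z_i|$ and $z_0=|S|-z_1-z_2$. By the definition,
\[
\dim V(S)=\min\bigl\{k,\ z_0+\min\{z_1,s_1\}+\min\{z_2,s_2\}\bigr\}.
\]
Applying this to $S\cup Z_{3-i}$ gives $\rho_i(S)=\min\{s_i,z_0+z_i\}$, and hence $B_i(G)=B_i(x_i)$.

A set counted in $A_1(G)$ has $\rho_2(S)<s_2$, so $z_1=|S|-\rho_2(S)\geq s_1$. Conversely, $|S|-\rho_2(S)\geq z_1$ always holds. Thus $A_1(G)=A_1(x_1)$, and every set counted in it recovers $F_1$.

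Now let $|S|\geq k$ with $S$ not counted in $B_2(G)$, so that $z_0+z_1\geq s_1$. Either $z_1\geq s_1$, or the displayed formula gives $\dim V(S)=k$. In both cases $S$ recovers $F_1$. Therefore~\eqref{eq:split} is an equality for $i=1$, and likewise for $i=2$.
\end{IEEEproof}

\subsection{Tracking One Projection}\label{sec:track}

From here through Lemma~\ref{lem:one}, we take $i=1$ and abbreviate
\[
s=s_1,\quad d=s_2,\quad A=A_1,\quad B=B_1.
\]
We call $\rho_2(S)$ the \emph{rank} of $S$ and $|S|-\rho_2(S)$ its \emph{nullity}. Each new index increases exactly one of them by one.

Put $m_\ell:=n-s-\ell$, so that $m_\ell\geq r+1$ for $\ell<d$. For $0\leq x\leq r$, let $f_\ell(x)$ be the probability that $s+\ell$ draws without replacement from $n$ balls, of which $s+x$ are marked, contain at least $s$ marked balls. Summing over the position $s+j$ of the $s$-th marked ball gives
\begin{equation}\label{eq:f}
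f_\ell(x)=\binom{n}{s+x}^{-1}\sum_{j=0}^{\ell}\binom{s+j-1}{s-1}\binom{m_j}{x}.
\end{equation}

Let $G$ be any code. Let $J=(j_1,\ldots,j_d)$ list, in order, the drawn indices that increase the rank, and set
\[
L_\ell:=\{j\in[n]:\pi_2(g_j)\in\langle\pi_2(g_{j_1}),\ldots,\pi_2(g_{j_\ell})\rangle\}.
\]
Grouping the orderings of a matroid by such a flag of flats is an idea of Bonin and Kung~\cite{bonin}. Define $X_\ell:=(|L_\ell|-\ell-s)^+$. Since $L_0\subsetneq\cdots\subsetneq L_d=[n]$, we have
\begin{equation}\label{eq:mono}
0\leq X_0\leq X_1\leq\cdots\leq X_{d-1}\leq r.
\end{equation}
For $0\leq\ell<d$, let $\mathcal E_\ell$ be the event that the first $s+\ell$ distinct indices have rank at most $\ell$.

\begin{lemma}\label{lem:flag}
For every code $G$,
\begin{align*}
A(G)&=\sum_{\ell=0}^{d-1}\frac{n}{m_\ell}\Pr(\mathcal E_\ell),\\
A(G)+B(G)&=\sum_{\ell=0}^{d-1}\E\Bigl[\frac{n}{m_\ell-X_\ell}\mathbf 1_{\mathcal E_\ell}\Bigr].
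\end{align*}
\end{lemma}

\begin{IEEEproof}
A set of size $s+\ell$ has nullity at least $s$ exactly when its rank is at most $\ell$. A visit to it lasts $n/m_\ell$ draws on average, which proves the first identity.

A set counted in $A$ has rank less than $d$, and a set counted in $B$ has nullity at least $s$. Hence $A+B$ is the expected time spent with nullity at least $s$ and rank less than $d$. Rank and nullity never decrease, so the process visits a set of rank $\ell$ and nullity at least $s$ if and only if $\mathcal E_\ell$ occurs. At the first such visit, $L_\ell$ is already determined and $|L_\ell|\geq s+\ell$. The rank then stays equal to $\ell$ until an index outside $L_\ell$ is drawn. This takes $n/(n-|L_\ell|)=n/(m_\ell-X_\ell)$ draws on average.
\end{IEEEproof}

For a pyramid code with $x_1=x$ and $\ell<d$, we have $L_\ell=Z_1\cup\{j_1,\ldots,j_\ell\}$. Thus $X_\ell=x$ and $\Pr(\mathcal E_\ell)=f_\ell(x)$, and the lemma gives
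\begin{equation}\label{eq:explicit}
A(x)=\sum_{\ell=0}^{d-1}\frac{nf_\ell(x)}{m_\ell},\quad
B(x)=\sum_{\ell=0}^{d-1}\frac{nxf_\ell(x)}{m_\ell(m_\ell-x)}.
\end{equation}
For other codes, we have the following comparison.

\begin{lemma}\label{lem:urn}
For $0\leq\ell<d$, $\Pr(\mathcal E_\ell\mid J)\leq f_\ell(X_\ell)$.
\end{lemma}

\begin{IEEEproof}
Stop the draws when the rank reaches $d$. The sequences with a given $J$ are the words $W_0j_1W_1j_2\cdots W_{d-1}j_d$, where $W_h$ is an arbitrary finite word over $L_h$. A word of length $t$ has probability $n^{-t}$. So, conditionally on $J$ and on the past, a draw made at rank $h<d$ equals each element of $L_h$ with probability $1/n$, and equals $j_{h+1}$ otherwise.

Suppose that the current set $S$ has rank $h\leq\ell$ and nullity $z$. Since $S\subseteq L_h$, the next new index increases the nullity with conditional probability
\[
\frac{|L_h|-h-z}{n-|S|}\leq\frac{s+X_\ell-z}{n-|S|}.
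\]
Consider an urn with $n$ balls, $s+X_\ell$ of them marked. The right side is the probability that its next ball is marked, after $|S|$ balls including $z$ marked ones have been removed.

Draw one ball for each new index. Whenever the nullity equals the number of marked balls drawn, couple the next steps so that the nullity increases only if the ball is marked. Both counts grow in steps of at most one, so the nullity is at most the number of marked balls for as long as the rank is at most $\ell$. On $\mathcal E_\ell$, the first $s+\ell$ balls therefore include at least $s$ marked ones.
\end{IEEEproof}

\section{The Optimal Weighted Retrieval Time}\label{sec:opt}

We first compare neighboring pyramid codes. We then show that no sequence of the form~\eqref{eq:mono} does better than a constant one.

\subsection{Dedicating One More Parity}

For $0\leq x<r$, let
\[
a(x):=A(x+1)-A(x),\qquad b(x):=B(x+1)-B(x).
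\]
By~\eqref{eq:pyr}, replacing a mixed column by one more column in $F_1$ lowers $E_1$ by $a(x)$ and raises $E_2$ by $b(x)$. We call $\theta(x):=b(x)/a(x)$ the \emph{exchange rate}.

\begin{lemma}\label{lem:exchange}
Let $0\leq x<r$, and let $U\sim\Be(s,x+1)$ and $U'\sim\Be(d,r-x)$ be independent. Then
\begin{equation}\label{eq:ab}
a(x)=\frac{n\,\E[U\mathbf 1_{U<U'}]}{x+1},\quad
b(x)=\frac{n\,\E[U'\mathbf 1_{U<U'}]}{r-x}.
\end{equation}
Moreover, $\theta(x)=\frac{x+1}{r-x}\kappa(x)$, where $\kappa$ is nondecreasing and
\begin{equation}\label{eq:kappa}
1<\kappa(x)\leq1+\frac{x+1}{s}.
\end{equation}
In particular, $\theta$ is strictly increasing.
\end{lemma}

\begin{IEEEproof}
In~\eqref{eq:ABx}, add an index $j_0$ to $Z$, and let $Z'$ consist of the other $d+r-x-1$ indices outside $Z$. The sets newly counted in $A$ contain $j_0$, exactly $s-1$ elements of $Z$, and at most $d-1$ elements of $Z'$. By~\eqref{eq:T},
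\[
a(x)=n\int_0^1\binom{s+x}{s-1}u^{s}(1-u)^{x}\Pr(U'>u)\,du,
\]
where we used $\Pr(\Bin(|Z'|,u)<d)=\Pr(U'>u)$. The density of $U$ is $(x+1)\binom{s+x}{s-1}u^{s-1}(1-u)^x$, so this is the first formula. The sets newly counted in $B$ contain $j_0$, exactly $d-1$ elements of $Z'$, and at least $s$ elements of $Z$. Thus
\[
b(x)=n\int_0^1\binom{|Z'|}{d-1}u^{d}(1-u)^{r-x-1}\Pr(U<u)\,du,
\]
which is the second formula.

Now $\kappa(x)=\E[U'\mathbf 1_{U<U'}]/\E[U\mathbf 1_{U<U'}]$. Substituting $U'=v$ and $U=zv$ gives $\kappa(x)=I_0/I_1$, where
\[
I_e=\int_0^1\!\!\int_0^1z^{s-1+e}v^k(1-zv)^x(1-v)^{r-x-1}\,dz\,dv.
\]
Expand $(1-zv)^x$ using $1-zv=(1-v)+v(1-z)$. With $\mathrm B$ denoting the beta function,
\[
I_e=\sum_{j=0}^x\binom xj\mathrm B(k+j+1,r-j)\,\mathrm B(s+e,j+1).
\]
Since $\mathrm B(s,j+1)/\mathrm B(s+1,j+1)=1+(j+1)/s$, the ratio $\kappa(x)$ is an average of the numbers $1+(j+1)/s$, $0\leq j\leq x$. This proves~\eqref{eq:kappa}. The weights are $\binom xj$ times positive factors that do not depend on $x$. Passing to $x+1$ multiplies weight $j$ by $(x+1)/(x+1-j)$, which increases with $j$, and adds a weight at $j=x+1$. Neither change lowers the average.
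\end{IEEEproof}

\subsection{Reduction to a Constant Sequence}

Fix $0<\alpha<1$. For $0\leq\ell<d$ and $0\leq x\leq r$, let
\[
w_\ell(x):=\frac n{m_\ell}-\frac{(1-\alpha)n}{m_\ell-x}
=\frac{n(\alpha m_\ell-x)}{m_\ell(m_\ell-x)},
\]
and put
\[
\psi_\ell(x):=f_\ell(x)\,w_\ell(x)^+,\qquad
\Psi(x):=\sum_{\ell=0}^{d-1}\psi_\ell(x).
\]
Lemmas~\ref{lem:flag} and~\ref{lem:urn} give
\begin{equation}\label{eq:relax}
\begin{aligned}
\alpha A(G)-(1-\alpha)B(G)
&=\sum_{\ell=0}^{d-1}\E[w_\ell(X_\ell)\mathbf 1_{\mathcal E_\ell}]\\
&\leq\E\sum_{\ell=0}^{d-1}\psi_\ell(X_\ell).
\end{aligned}
\end{equation}
The next lemma shows that later terms favor smaller arguments, whereas~\eqref{eq:mono} forces the arguments to be nondecreasing.

\begin{lemma}\label{lem:constant}
For integers $0\leq y_0\leq\cdots\leq y_{d-1}\leq r$,
\[
\sum_{\ell=0}^{d-1}\psi_\ell(y_\ell)\leq\max_{0\leq x\leq r}\Psi(x).
\]
\end{lemma}

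\begin{IEEEproof}
We first show that, for $x<x'$ and $\ell<\ell'$,
\begin{equation}\label{eq:cross}
\psi_{\ell'}(x')>\psi_{\ell'}(x)\ \Longrightarrow\ \psi_\ell(x')>\psi_\ell(x).
\end{equation}
The hypothesis implies $\alpha m_{\ell'}>x'$, so $w_j(x)$ and $w_j(x')$ are positive for all $j\leq\ell'$. In this range,
\[
\frac{w_j(x')}{w_j(x)}=1-\frac{(1-\alpha)(x'-x)}{(\alpha-x/m_j)(m_j-x')}
\]
is nonincreasing in $j$. The ratio $\binom{m_j}{x'}/\binom{m_j}{x}$ is also nonincreasing in $j$. By~\eqref{eq:f}, so is the ratio of partial sums $f_j(x')/f_j(x)$. Hence $\psi_j(x')/\psi_j(x)$ is nonincreasing for $j\leq\ell'$, which proves~\eqref{eq:cross}.

If the sequence is not constant, take two consecutive maximal constant blocks, with values $x<x'$. If $\psi_{\ell'}(x')\leq\psi_{\ell'}(x)$ throughout the second block, lower that block to $x$. Otherwise, raise the first block to $x'$, which increases the sum by~\eqref{eq:cross}. In both cases the sequence stays nondecreasing, the sum does not decrease, and there is one block fewer. Repeating this produces a constant sequence.
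\end{IEEEproof}

We now show that nothing was lost by taking positive parts.

\begin{lemma}\label{lem:one}
For every code $G$,
\[
\alpha A(G)-(1-\alpha)B(G)\leq\max_{0\leq x\leq r}\bigl\{\alpha A(x)-(1-\alpha)B(x)\bigr\}.
\]
\end{lemma}

\begin{IEEEproof}
For $0\leq c\leq d$, let $\Phi_c(x):=\sum_{\ell<c}f_\ell(x)w_\ell(x)$, so that $\Phi_c\leq\Psi$. Neither $f_\ell$ nor $w_\ell$ depends on $d$. By~\eqref{eq:explicit}, for $c\geq1$, $\Phi_c$ is therefore the function $\alpha A-(1-\alpha)B$ for length $n$ and file dimensions $(s,c)$. The redundancy for these dimensions is $m_c\geq r$, and by Lemma~\ref{lem:exchange} their exchange rate exceeds $(x+1)/(m_c-x)$. Since $m_{c-1}=m_c+1$, it follows for $0\leq x<r$ that
\begin{equation}\label{eq:trunc}
\alpha\leq\frac{x+1}{m_{c-1}}\ \Longrightarrow\ \Phi_c(x+1)\leq\Phi_c(x).
\end{equation}

We claim that $\Psi(x+1)\leq\Psi(x)$ whenever $0\leq x<r$ and $x+1\geq\alpha(r+1)$. Let $c$ be the number of indices $\ell<d$ with $\alpha m_\ell>x+1$. Then $\Psi(x+1)=\Phi_c(x+1)$, and $c\leq d-1$ because $m_{d-1}=r+1$. The claim is clear if $c=0$. Otherwise,
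\[
\alpha':=\frac{x+1}{m_{c-1}}<\alpha\leq\frac{x+1}{m_c}=:\alpha'',
\]
and it suffices to prove $\Phi_c(x+1)\leq\Phi_{c+1}(x)$. For fixed $c$ and $x$, both sides are affine in $\alpha$, so we check the two endpoints.

At $\alpha'$, we have $w_c(x)\geq0$, because $(x+1)m_c\geq x(m_c+1)$. Hence~\eqref{eq:trunc} gives
\[
\Phi_c(x+1)\leq\Phi_c(x)\leq\Phi_{c+1}(x).
\]
At $\alpha''$, we have $w_c(x+1)=0$. Hence~\eqref{eq:trunc}, applied with $c+1$, gives
\[
\Phi_c(x+1)=\Phi_{c+1}(x+1)\leq\Phi_{c+1}(x).
\]
This proves the claim.

Consequently, $\Psi$ attains its maximum at some $x<\alpha(r+1)$. There every $w_\ell(x)$ is positive, so $\Psi(x)=\alpha A(x)-(1-\alpha)B(x)$. The result follows from~\eqref{eq:mono}, \eqref{eq:relax}, and Lemma~\ref{lem:constant}.
\end{IEEEproof}

\subsection{Combining the Two Files}

Write $\theta_1$ for $\theta$, and $\theta_2$ for the same function with $s_1$ and $s_2$ interchanged. We can now prove our main result.

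\begin{theorem}\label{thm:main}
Let $s_1,s_2\geq1$, $n\geq s_1+s_2$, and $\alpha_1,\alpha_2>0$. Define
\[
x_i^*:=\bigl|\{0\leq x<r:\theta_i(x)<\alpha_i/\alpha_{3-i}\}\bigr|.
\]
Then $x_1^*+x_2^*\leq r$, and every code $G$ of length $n$ over every finite field satisfies
\[
\sum_{i=1}^2\alpha_iE_i(G)\geq\sum_{i=1}^2\alpha_iE_i(x_1^*,x_2^*).
\]
Equality holds for a pyramid code of type $(x_1^*,x_2^*)$, which exists whenever $q\geq\binom{n-1}{k-1}$.
\end{theorem}

\begin{IEEEproof}
Normalize $\alpha_1+\alpha_2=1$. By Lemma~\ref{lem:split} and Lemma~\ref{lem:one}, applied to each file,
\begin{equation}\label{eq:sum}
\sum_i\alpha_iE_i(G)\geq K-\sum_i\max_{x}\{\alpha_iA_i(x)-\alpha_{3-i}B_i(x)\}.
\end{equation}
The increment at $x$ of the $i$-th expression in braces has the sign of $\alpha_i-\alpha_{3-i}\theta_i(x)$. Since $\theta_i$ is increasing, the maximum is attained at $x_i^*$.

If $x_i^*\geq1$, then~\eqref{eq:kappa} gives
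\[
\frac{x_i^*}{r+1-x_i^*}<\theta_i(x_i^*-1)<\frac{\alpha_i}{1-\alpha_i}.
\]
Thus $x_i^*<\alpha_i(r+1)$, which also holds if $x_i^*=0$. Adding the two inequalities gives $x_1^*+x_2^*<r+1$. So $(x_1^*,x_2^*)$ is a valid type, and by Lemma~\ref{lem:pyr} it attains~\eqref{eq:sum}. Existence follows from Lemma~\ref{lem:exist}.
\end{IEEEproof}

\begin{corollary}\label{cor:hull}
For every code $G$ of length $n$, the pair $(E_1(G),E_2(G))$ is coordinatewise at least a convex combination of the pairs~\eqref{eq:pyr}. In particular,
\[
\sum_{i=1}^2\frac{s_i}{E_i(G)}\leq\max_{x_1+x_2\leq r}\ \sum_{i=1}^2\frac{s_i}{E_i(x_1,x_2)},
\]
and this bound is attained for $q\geq\binom{n-1}{k-1}$.
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{thm:main} and continuity, no linear functional with nonnegative coefficients is smaller at $(E_1(G),E_2(G))$ than at all the finitely many pairs~\eqref{eq:pyr}. The first statement follows by the separating hyperplane theorem. The second follows because $s_1/E_1+s_2/E_2$ is convex and decreasing in each coordinate.
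\end{IEEEproof}

\section{Optimality of File-Dedicated Codes}\label{sec:pareto}

We return to Problem~\ref{prob}, with the conventions $\theta_i(-1)=0$ and $\theta_i(r)=\infty$.

\begin{theorem}\label{thm:supported}
A file-dedicated MDS code of type $(r_1,r_2)$ is supported if and only if
\begin{equation}\label{eq:supported}
\theta_1(r_1-1)\,\theta_2(r_2-1)\leq1.
\end{equation}
In particular, it is Pareto-optimal if $r_1^2\leq s_1$ and $r_2^2\leq s_2$.
\end{theorem}

\begin{IEEEproof}
Let $\lambda=\alpha_1/\alpha_2$. The code is optimal for these weights exactly when $r_1$ and $r_2$ attain the two maxima in~\eqref{eq:sum}, that is, when
\begin{align*}
\theta_1(r_1-1)&\leq\lambda\leq\theta_1(r_1),\\
\theta_2(r_2-1)&\leq1/\lambda\leq\theta_2(r_2).
\end{align*}
If $r_1=0$ or $r_2=0$, then~\eqref{eq:supported} holds, and a sufficiently small or large $\lambda$, respectively, works. Otherwise, a suitable $\lambda$ exists if and only if~\eqref{eq:supported} holds and $\theta_1(r_1)\theta_2(r_2)\geq1$. The last condition is automatic, since $\theta_i(r_i)>(r_i+1)/r_{3-i}$.

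If $r_i^2\leq s_i$, then~\eqref{eq:kappa} gives
\[
\theta_i(r_i-1)\leq\frac{r_i}{r_{3-i}+1}\Bigl(1+\frac{r_i}{s_i}\Bigr)\leq\frac{r_i+1}{r_{3-i}+1}.
\]
Multiplying the bounds for $i=1,2$ gives~\eqref{eq:supported}.
\end{IEEEproof}

In the symmetric case, being supported is also necessary for Pareto optimality, and the criterion has a closed form.

\begin{theorem}\label{thm:balanced}
Let $s_1=s_2=k/2$, and let $r=n-k\geq2$ be even. A file-dedicated MDS code of type $(r/2,r/2)$ is Pareto-optimal if and only if
\begin{equation}\label{eq:criterion}
\binom nk\Big/\binom{n/2}{k/2}^{2}\ \geq\ 1+\frac{r^2}{n+r+2}.
\end{equation}
If~\eqref{eq:criterion} fails, then for every $q\geq\binom{n-1}{k-1}$ there is a systematic code of length $n$ over $\F_q$, with exactly two mixed columns, for which both expected retrieval times are strictly smaller.
\end{theorem}

\begin{IEEEproof}
Write $s=k/2$, $t=r/2$, and $N=s+t$. Here $\theta_1=\theta_2=b/a$. If $b(t-1)\leq a(t-1)$, the code is Pareto-optimal by Theorem~\ref{thm:supported}. Otherwise, \eqref{eq:pyr} gives, for both files,
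\[
E_i(t,t)-E_i(t-1,t-1)=b(t-1)-a(t-1)>0,
\]
and a pyramid code of type $(t-1,t-1)$ is the required code.

It remains to compute $a(t-1)$ and $b(t-1)$. In~\eqref{eq:ab}, $U\sim\Be(s,t)$ and $U'\sim\Be(s,t+1)$. Absorbing the factors $U$ and $U'$ into the densities gives
\[
a(t-1)=\frac{ns\,P}{tN},\qquad b(t-1)=\frac{ns\,P'}{(t+1)(N+1)},
\]
where, for independent beta variables,
\begin{align*}
P&=\Pr\bigl(\Be(s+1,t)<\Be(s,t+1)\bigr),\\
P'&=\Pr\bigl(\Be(s,t)<\Be(s+1,t+1)\bigr).
\end{align*}
View these variables as order statistics of two uniform samples with $2N$ points in total, and consider the $2s$ smallest points. Then $P$ is the probability that a uniformly random $2s$-subset of $[2N]$ has at least $s+1$ elements in $[N]$, and $P'$ is the probability that it has at least $s$ elements in $[N-1]$.

Let $h=\binom Ns^2/\binom{2N}{2s}$ be the probability of exactly $s$ elements in $[N]$. By symmetry, $P=(1-h)/2$. To obtain $P'$, start from the subsets with at least $s$ elements in $[N]$, and remove those that have exactly $s$ and contain $N$. This gives
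\[
P'=\frac{1+h}2-\frac{hs}N=\frac{N(1-h)+2ht}{2N}.
\]
Therefore $b(t-1)\leq a(t-1)$ if and only if
\begin{equation}\label{eq:crit2}
2t^2h\leq(1-h)(N+t+1),
\end{equation}
which is~\eqref{eq:criterion}.
\end{IEEEproof}

For example, take $s_1=s_2=2$. The symmetric file-dedicated code is Pareto-optimal for $n=6$. For $n=8$, it has $E_1=E_2=98/21$, while a pyramid code of type $(1,1)$ has $E_1=E_2=97/21$.

\begin{corollary}\label{cor:threshold}
Fix $\varepsilon>0$ and let $k$ be even and sufficiently large. The file-dedicated code in Theorem~\ref{thm:balanced} is Pareto-optimal if $r\leq(1-\varepsilon)(\pi k^2/2)^{1/3}$, and is not Pareto-optimal if $r\geq(1+\varepsilon)(\pi k^2/2)^{1/3}$.
\end{corollary}

\begin{IEEEproof}
Let $Q$ be the left side of~\eqref{eq:crit2} divided by its right side. We have $h=\binom{2s}s\binom{2t}t/\binom{2N}N$. Any sequence of parameters with $s\to\infty$ has a subsequence of one of three kinds.

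If $t$ is constant, then $h\to4^{-t}\binom{2t}t<1$, so $Q\to0$. In the other two kinds $t\to\infty$, and Stirling's formula gives $h\sim\sqrt{N/(\pi st)}$. If $t/s$ is bounded away from zero, then $Q\to\infty$. If $t=o(s)$, then
\[
Q^2\sim\frac{4t^3}{\pi s^2}=\frac{2r^3}{\pi k^2}.
\]
So no sequence of counterexamples with $s\to\infty$ exists.
\end{IEEEproof}

\section{Unrestricted Length and the Hyperbolic Bound}\label{sec:region}

For $0<p<1$, let
\[
D_i(p):=\E\bigl[(\Bin(k,p)-s_i)^+\bigr],\qquad
\Delta_i(p):=\frac{D_i(p)}{p(1-p)},
\]
and extend both continuously by $D_i(0)=\Delta_i(0)=0$. Call $(p_1,p_2)\in[0,1)^2$ \emph{admissible} if $p_1+p_2\leq1$, and define
\[
\bar E_i(p_1,p_2):=k-(1-p_i)\Delta_i(p_i)+p_{3-i}\Delta_{3-i}(p_{3-i}).
\]

\begin{theorem}\label{thm:region}
Fix $s_1,s_2\geq1$. For every admissible $(p_1,p_2)$, the pair $(\bar E_1,\bar E_2)$ is a limit of the retrieval times of pyramid codes of growing length and field size. Conversely, for every code $G$, of any length and over any finite field, there is an admissible $(p_1,p_2)$ with $E_i(G)\geq\bar E_i(p_1,p_2)$ for $i=1,2$.
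\end{theorem}

\begin{IEEEproof}
Let $n\to\infty$ and $x/n\to p\in[0,1)$. Then $K\to k$ and, in the notation of Section~\ref{sec:track}, $f_\ell(x)\to\Pr(\Bin(s+\ell,p)\geq s)$. Counting the successes after the $s$-th one in $k$ Bernoulli trials shows that
\[
D_1(p)=p\sum_{\ell=0}^{d-1}\Pr(\Bin(s+\ell,p)\geq s).
\]
Thus~\eqref{eq:explicit} and its analogue for the second file give $A_i(x)\to(1-p)\Delta_i(p)$ and $B_i(x)\to p\Delta_i(p)$. The types $(\lfloor p_1r\rfloor,\lfloor p_2r\rfloor)$ prove the first statement.

For the converse, let $0<p<1$. In Lemma~\ref{lem:exchange}, $(nU,nU')$ has bounded second moments. It converges in distribution to $(Y/p,Y'/(1-p))$, where $Y,Y'$ are independent gamma variables of shapes $s,d$. Hence $\kappa(x)$ tends to a finite continuous function of $p$, which is nondecreasing and at least $1$. It follows that $\theta_i(x)\to\bar\theta_i(p)$, where $\bar\theta_i$ is a continuous increasing bijection from $(0,1)$ onto $(0,\infty)$.

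Fix positive weights with $\alpha_1+\alpha_2=1$. By monotonicity,
\[
x_i^*/n\to p_i:=\bar\theta_i^{-1}(\alpha_i/\alpha_{3-i}),
\]
and $(p_1,p_2)$ is admissible. Repeating every column of $G$ the same number of times does not change $E_i(G)$. Applying Theorem~\ref{thm:main} to longer and longer repetitions gives
\begin{equation}\label{eq:limit}
\sum_{i=1}^2\alpha_i\bigl(E_i(G)-\bar E_i(p_1,p_2)\bigr)\geq0.
\end{equation}
The difference $\bar E_2-\bar E_1=\Delta_1(p_1)-\Delta_2(p_2)$ is continuous in $\alpha_1$. It tends to $+\infty$ as $\alpha_1\to1$, since then $p_1\to1$ and $p_2\to0$, and to $-\infty$ as $\alpha_1\to0$. Choose $\alpha_1$ so that it equals $E_2(G)-E_1(G)$. The two differences in~\eqref{eq:limit} are then equal, so both are nonnegative.
\end{IEEEproof}

For $s_1=s_2=1$, we have $\bar E_i(p,p)=2-p+p^2/(1-p)$. Its minimum is $2\sqrt2-1$, in agreement with~\cite[Cor.~1]{first}.

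Inequality~\eqref{eq:hyp} is equivalent to $(E_1-s_1)(E_2-s_2)\geq s_1s_2$. We can now say how far below $s_1s_2$ this product can be.

\begin{corollary}\label{cor:hyp}
For all $s_1,s_2\geq1$,
\[
\frac k8\leq s_1s_2-\inf_G\,(E_1(G)-s_1)(E_2(G)-s_2)\leq\frac k2,
\]
where the infimum is over all lengths and finite fields. In particular, every code satisfies
\[
\frac{s_1}{E_1(G)}+\frac{s_2}{E_2(G)}\leq1+\frac{k}{2E_1(G)E_2(G)},
\]
while~\eqref{eq:hyp} fails for some codes over every sufficiently large field.
\end{corollary}

\begin{IEEEproof}
As a limit of retrieval times, $\bar E_i\geq s_i$. By Theorem~\ref{thm:region}, the infimum therefore equals that of $(\bar E_1-s_1)(\bar E_2-s_2)$ over admissible pairs.

Let $Y_i\sim\Bin(k,p_i)$ and $C_i:=\E[(s_i-Y_i)^+]$, and abbreviate $D_i=D_i(p_i)$ and $\Delta_i=\Delta_i(p_i)$. Since $C_i=D_i+s_i-kp_i$, expanding the product gives
\begin{multline*}
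(\bar E_1-s_1)(\bar E_2-s_2)=s_1s_2-\Delta_1C_1-\Delta_2C_2\\
+\bigl(p_1p_2+(1-p_1)(1-p_2)\bigr)\Delta_1\Delta_2.
\end{multline*}
The last term is nonnegative. Also,
\[
4D_iC_i=(\E|Y_i-s_i|)^2-(\E[Y_i-s_i])^2\leq kp_i(1-p_i),
\]
so $\Delta_iC_i\leq k/4$. This proves the upper bound.

For the lower bound, take $p_1=s_1/k$ and $p_2=0$. De Moivre's formula for the mean deviation of a binomial variable gives $C_1=D_1=\frac{s_1s_2}{k}\Pr(Y_1=s_1)$. Hence $\Delta_1C_1=s_1s_2\Pr(Y_1=s_1)^2$. This is at least $k/8$ by the standard estimate~\cite[Ch.~10, Lem.~7]{ms}
\[
\binom k{s_1}\frac{s_1^{s_1}s_2^{s_2}}{k^k}\geq\sqrt{\frac{k}{8s_1s_2}}.
\]
A sufficiently long pyramid code therefore violates~\eqref{eq:hyp}, and it exists over all sufficiently large fields by Lemma~\ref{lem:exist}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

Under uniform noiseless sampling, pyramid codes minimize every positively weighted sum of the expected retrieval times of two files among linear codes of a given length. The proof separates the two projections of the code and shows that the best choice for each consists of zero columns and an MDS code. For equal files with equal redundancy, file-dedicated MDS codes are Pareto-optimal exactly when~\eqref{eq:criterion} holds, and the transition occurs at $n-k\sim(\pi k^2/2)^{1/3}$.

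The following questions remain open.
\begin{itemize}
\item At a fixed length, Theorem~\ref{thm:main} determines the lower convex hull of the achievable pairs, but not the Pareto-optimal pairs above it. In particular, we do not decide Pareto optimality for asymmetric file-dedicated codes that violate~\eqref{eq:supported}.
\item Our lower bounds hold over every field, but the field size in Lemma~\ref{lem:exist} is only sufficient. We have not determined the optimum over a fixed small field.
\item Lemma~\ref{lem:split} uses the fact that each file is the complement of the other. It would be interesting to find a comparable separation for three or more files.
\end{itemize}

\begin{thebibliography}{12}

\bibitem{church}
G.~M. Church, Y.~Gao, and S.~Kosuri, ``Next-generation digital information storage in DNA,'' \emph{Science}, vol.~337, no.~6102, p.~1628, 2012.

\bibitem{organick}
L.~Organick \emph{et al.}, ``Random access in large-scale DNA data storage,'' \emph{Nature Biotechnology}, vol.~36, no.~3, pp.~242--248, 2018.

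\bibitem{cover}
D.~Bar-Lev, O.~Sabary, R.~Gabrys, and E.~Yaakobi, ``Cover your bases: How to minimize the sequencing coverage in DNA storage systems,'' \emph{IEEE Transactions on Information Theory}, vol.~71, no.~1, pp.~192--218, 2025.

\bibitem{comb}
A.~Gruica, D.~Bar-Lev, A.~Ravagnani, and E.~Yaakobi, ``A combinatorial perspective on random access efficiency for DNA storage,'' \emph{IEEE Transactions on Information Theory}, 2025, arXiv:2401.15722.

\bibitem{first}
A.~Boruchovsky, O.~Elishco, R.~Gabrys, A.~Gruica, I.~Tamo, and E.~Yaakobi, ``Making it to first: The random access problem in DNA storage,'' \emph{IEEE Transactions on Information Theory}, 2026, arXiv:2501.12274.

\bibitem{abraham}
H.~Abraham, R.~Gabrys, and E.~Yaakobi, ``Covering all bases: The next inning in DNA sequencing efficiency,'' in \emph{Proc. IEEE International Symposium on Information Theory (ISIT)}, 2024, pp.~464--469.

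\bibitem{generalized}
A.~Gruica, A.~Petrillo, and F.~Zullo, ``The generalized random access problem for linear codes,'' arXiv:2608.20152, 2026.

\bibitem{barlev}
D.~Bar-Lev, ``Coded information retrieval for block-structured DNA-based data storage,'' arXiv:2603.17154, 2026.

\bibitem{vb}
C.~V.~A. Vlachos and D.~Bar-Lev, ``A hyperbolic bound for file retrieval in DNA-based data storage,'' arXiv:2609.36067, 2026.

\bibitem{pyramid}
C.~Huang, M.~Chen, and J.~Li, ``Pyramid codes: Flexible schemes to trade space for access efficiency in reliable data storage systems,'' in \emph{Proc. IEEE International Symposium on Network Computing and Applications}, 2007, pp.~79--86.

\bibitem{bonin}
J.~E. Bonin and J.~P.~S. Kung, ``The $\mathcal G$-invariant and catenary data of a matroid,'' \emph{Advances in Applied Mathematics}, vol.~94, pp.~39--70, 2018.

\bibitem{ms}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

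\end{thebibliography}

\end{document}
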